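# A short proof of the long-step Nesterov-Todd bound in Jordan algebras of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faybusovich and Tsuchiya showed that the long-step Nesterov-Todd algorithm over the cone of squares of a JB-algebra of finite rank $r$ reduces the duality gap from $\mu_0$ to $\varepsilon$ in $O(r\log(\mu_0/\varepsilon))$ iterations. Here the parameters of the algorithm are fixed, and the starting point is a strictly feasible pair in the wide neighborhood. We give a short proof of their theorem. The wide neighborhood is described by the order of the cone, and the new iterate is compared with a pair of elements having a common spectral decomposition. The proof needs no inverse of a multiplication operator, no estimate of a symmetrized product and no separate argument for strict feasibility. It also halves the iteration bound when $r\ge4$, and removes the condition linking the two parameters when $r\ge2$.

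**Key words:** Interior-point algorithms, Nesterov-Todd direction, wide neighborhood, JB-algebras, infinite-dimensional problems

## 1 Introduction

The analysis of the long-step primal-dual algorithm for linear programming takes only a few lines, because it can be done one coordinate at a time [15]. Over a general symmetric cone the primal and dual directions have no common spectral decomposition, and additional tools are used. In this paper we show that, for the Nesterov-Todd direction, an elementary monotonicity property is enough.

Let $V$ be a JB-algebra of finite rank $r$, possibly of infinite dimension, with its trace scalar product $\langle\,,\rangle$. Denote by $\bar\Omega$ its cone of squares and by $\Omega$ the interior of this cone. For $a,b\in V$ and a closed subspace $X\subset V$, we study the dual pair

$$\langle a,z\rangle\to\min,\qquad z\in(b+X)\cap\bar\Omega, \tag{1}$$

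$$\langle b,w\rangle\to\min,\qquad w\in(a+X^\perp)\cap\bar\Omega. \tag{2}$$

We write $\mathcal F$ for the set of feasible pairs $(z,w)$ and suppose that

$$\mathrm{int}(\mathcal F):=\mathcal F\cap(\Omega\times\Omega)\neq\emptyset. \tag{3}$$

Progress is measured by the duality gap $\mu(z,w)=\langle z,w\rangle/r$.

The algorithm depends on a neighborhood width $\beta\in(0,1)$ and a centering parameter $\gamma\in(0,1)$. Put

$$\delta=\frac{2\beta\gamma}{D},\qquad D=\frac{\beta\gamma^2}{1-\beta}+(1-\gamma)^2=\frac{\gamma^2}{1-\beta}-2\gamma+1. \tag{4}$$

The main theorem of Faybusovich and Tsuchiya [4, Theorem 4.4] assumes that $\sqrt{\beta(1-\beta)}\le1-\gamma$ and that the starting point is a strictly feasible pair in the wide neighborhood, with gap $\mu_0$. It states that the gap is at most $\varepsilon$ after $k$ iterations whenever

$$k\ \ge\ \frac{r\log(\mu_0/\varepsilon)}{(1-\gamma)\delta}. \tag{5}$$

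Bounds of this order were obtained earlier for semidefinite programming [7, 13], for second-order cone programming [14] and for finite-dimensional symmetric cones [3, 11].

The proofs known to us first estimate the Jordan product of the new scaled iterates. They then compare the smallest eigenvalue of this product with the quantity that defines the neighborhood. For matrices the comparison is a Rayleigh quotient argument (see [16, Lemma 4.2] for a recent instance). In a Jordan algebra it requires a spectral comparison lemma [11], or Sturm's theorem [12] that the inverse of multiplication by an element of $\Omega$ preserves $\Omega$. The comparison presupposes strict feasibility, which is obtained by a continuity argument in the step size. The proof in [4] extends Sturm's theorem to infinite-dimensional spin-factors and then refers to [3].

We replace these steps by Proposition 3.3, a substitute for the scalar identity $(m+d)(m-d)=m^2-d^2$. It gives strict feasibility and centrality together. Its proof lowers $m$ to a multiple of the unit element, after which only the eigenvalues of $d$ are involved. What remains is the computation familiar from linear programming. Theorem 4.2 contains (5) under the hypotheses of [4], together with the improvements stated in the abstract.

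Several ingredients are known. The description of centrality through the cone order (Proposition 3.1) is a Jordan-algebraic form of the uniform proximity measure of Nesterov and Todd [9, Lemma 3.4 and Section 4]. The sum and difference of the scaled directions are standard in full-step analyses, see e.g. [6], and pairs of the form $(e+d,e-d)$ appear in the work of Permenter [10]. Our contribution is the comparison in Proposition 3.3 and its use for the long step, which we have not found in the literature. Apart from the standard facts stated in Section 2, everything we use is proved below.

## 2 JB-algebras of finite rank

This section fixes the notation and constructs the scaling point.

A JB-algebra of finite rank is a finite direct sum of finite-dimensional Euclidean Jordan algebras and spin-factors [5]. A spin-factor is a space $\mathbf R\oplus Y$, where $(Y,(\cdot|\cdot))$ is a real Hilbert space, with

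$$(s,x)\circ(t,y)=(st+(x|y),\,sy+tx),\qquad \mathrm{tr}(s,x)=2s.$$

The trace of $V$ is the sum of the traces of the summands, and $\langle z,w\rangle=\mathrm{tr}(z\circ w)$. We always use the norm $\|z\|=\sqrt{\langle z,z\rangle}$. On each summand, and hence on $V$, this norm is complete and the multiplication is a bounded bilinear map.

The unit element is denoted by $e$, and the quadratic representation by

$$P(u)z=2u\circ(u\circ z)-u^2\circ z.$$

Thus $P(u)e=u^2$, and $P(e)$ is the identity. We write $z\succeq w$ if $z-w\in\bar\Omega$. We need two groups of standard facts.

**(A)** Every $z\in V$ has a spectral decomposition $z=\sum_{i=1}^r\lambda_ie_i$, where $e_i\circ e_j=\delta_{ij}e_i$, $\sum e_i=e$ and $\mathrm{tr}(e_i)=1$. In particular, $\|z\|^2=\sum\lambda_i^2$. The element $z$ lies in $\bar\Omega$ (respectively, $\Omega$) exactly when its smallest eigenvalue $\lambda_{\min}(z)$ is nonnegative (respectively, positive). For $z\in\Omega$, the inverse is $\sum\lambda_i^{-1}e_i$, and the only square root in $\Omega$ is $z^{1/2}=\sum\lambda_i^{1/2}e_i$. The cone $\bar\Omega$ is closed, convex and self-dual.

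**(B)** For $u\in\Omega$, the operator $P(u)$ is bounded and self-adjoint, has inverse $P(u^{-1})$, and maps each of $\Omega$ and $\bar\Omega$ onto itself. For $z\in\Omega$,

$$(P(u)z)^{-1}=P(u)^{-1}z^{-1}, \tag{6}$$

$$P(P(u)z)=P(u)P(z)P(u). \tag{7}$$

In finite dimension these facts are in [1, Chapters II and III]. The algebraic statements carry over to $V$, because each involves only finitely many elements at a time. Indeed, replace every infinite-dimensional $Y$ by a subspace of finite dimension at least two that contains the relevant components. This gives a finite-dimensional subalgebra with the same unit, rank and trace. The topological statements follow from the boundedness of the multiplication and the formula $s\pm\sqrt{(x|x)}$ for the eigenvalues of $(s,x)$.

The next proposition is well known in finite dimension [2, 8]. The usual formula works for $V$ as well.

**Proposition 2.1** *For $z,w\in\Omega$, exactly one $u\in\Omega$ satisfies $P(u)z=w$. The operator $g=P(u^{1/2})$ satisfies $gz=g^{-1}w$.*

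**Proof.** Let $Q=P(z^{1/2})$, so that $Qe=z$. For any $u\in\Omega$, (7) gives

$$(Qu)^2=P(Qu)e=QP(u)Qe=QP(u)z.$$

Hence $P(u)z=w$ is equivalent to $(Qu)^2=Qw$, that is, to $u=Q^{-1}(Qw)^{1/2}$. By (7) again, $g^2=P(ge)=P(u)$, so $gz=g^{-1}w$. ■

We call $g$ the scaling of the pair $(z,w)$ and put

$$v(z,w)=gz=g^{-1}w\in\Omega. \tag{8}$$

## 3 Some order properties of the cone of squares

For $c>0$, let

$$M(c)=\{(z,w)\in\Omega\times\Omega:\ \lambda_{\min}(v(z,w)^2)\ge c\}.$$

We first remove the scaling from this definition.

**Proposition 3.1** *For $z,w\in\Omega$,*

$$(z,w)\in M(c)\iff w\succeq cz^{-1}\iff z\succeq cw^{-1}.$$

**Proof.** Let $v=v(z,w)$. By (A), $(z,w)\in M(c)$ means that $v-cv^{-1}\succeq0$. By (6) and (8),

$$w-cz^{-1}=g(v-cv^{-1}),\qquad z-cw^{-1}=g^{-1}(v-cv^{-1}),$$

and $g$ maps $\bar\Omega$ onto itself. ■

**Corollary 3.2** *Let $(z,w)\in M(c)$.*

*i) If $g=P(y)$ with $y\in\Omega$, then $(g^{-1}z,gw)\in M(c)$.*

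*ii) If $z'\succeq z$ and $w'\succeq w$, then $(z',w')\in M(c)$.*

**Proof.** For i), (6) gives $gw-c(g^{-1}z)^{-1}=g(w-cz^{-1})\succeq0$.

For ii), note that $z',w'\in\Omega+\bar\Omega\subset\Omega$. Since $w'\succeq w\succeq cz^{-1}$, we have $(z,w')\in M(c)$. Therefore $z'\succeq z\succeq c(w')^{-1}$, and $(z',w')\in M(c)$. ■

The following proposition is the main step of the paper.

**Proposition 3.3** *Let $m\in\Omega$, $d\in V$ and $c>0$. If*

$$\lambda_{\min}(m)^2\ \ge\ c+\|d\|^2,$$

*then $(m+d,\,m-d)\in M(c)$. In particular, $m\pm d\in\Omega$.*

**Proof.** Let $\sigma=\lambda_{\min}(m)>0$, and let $d=\sum d_ie_i$ be a spectral decomposition. Then $\sigma^2-d_i^2\ge c$ for every $i$, so

$$\sigma\pm d_i>0,\qquad \sigma-d_i\ge\frac{c}{\sigma+d_i}.$$

Since $\sigma e\pm d=\sum(\sigma\pm d_i)e_i$, Proposition 3.1 gives $(\sigma e+d,\sigma e-d)\in M(c)$. Now $m\pm d\succeq\sigma e\pm d$, and Corollary 3.2 ii) applies. ■

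## 4 Primal-dual algorithms

We now describe the algorithm of [4]. Fix $\beta,\gamma\in(0,1)$. The wide neighborhood is

$$N_{-\infty}(\beta)=\{(z,w)\in\Omega\times\Omega:\ (z,w)\in M\big((1-\beta)\mu(z,w)\big)\}.$$

Let $(z,w)\in\Omega\times\Omega$ have scaling $g$, and write $v=v(z,w)$ and $\mu=\mu(z,w)$. The Nesterov-Todd direction is the pair $(\xi,\eta)\in X\times X^\perp$ determined by

$$g\xi+g^{-1}\eta=h,\qquad h:=\gamma\mu v^{-1}-v. \tag{9}$$

It exists and is unique, because $gX$ is a closed subspace with orthogonal complement $g^{-1}X^\perp$. Put

$$z_t=z+t\xi,\qquad w_t=w+t\eta.$$

One iteration replaces $(z,w)$ by $(z_{\bar t},w_{\bar t})$, where $\bar t$ is the largest $t\in[0,1]$ with $(z_t,w_t)\in N_{-\infty}(\beta)$. (The remark after Theorem 4.2 confirms that a largest value exists.) With $\delta$ as in (4), let

$$\tau=\min\{1,\,2\delta/r\}.$$

**Proposition 4.1** *Let $(z,w)\in N_{-\infty}(\beta)$. Then, for all $t$,*

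$$\mu(z_t,w_t)=\mu_t:=(1-(1-\gamma)t)\,\mu, \tag{10}$$

*and $(z_t,w_t)\in N_{-\infty}(\beta)$ for $0\le t\le\tau$.*

**Proof.** Write $\tilde\xi=g\xi$ and $\tilde\eta=g^{-1}\eta$. These vectors are orthogonal, their sum is $h$, and

$$gz_t=v+t\tilde\xi,\qquad g^{-1}w_t=v+t\tilde\eta.$$

We have $\|v\|^2=\langle z,w\rangle=r\mu$ and $\langle v,v^{-1}\rangle=r$. Hence

$$\langle z_t,w_t\rangle=\|v\|^2+t\langle v,h\rangle=r\mu-t(1-\gamma)r\mu,$$

which is (10). Every eigenvalue $\lambda$ of $v$ satisfies $\lambda^2\ge(1-\beta)\mu$, so

$$\|h\|^2=\gamma^2\mu^2\|v^{-1}\|^2-2\gamma r\mu+r\mu\ \le\ r\mu D. \tag{11}$$

Now let $0\le t\le\tau$, and write $(gz_t,g^{-1}w_t)=(m+d,m-d)$ with

$$m=v+\tfrac t2h=\left(1-\tfrac t2\right)v+\tfrac t2\gamma\mu v^{-1}\in\Omega,\qquad d=\tfrac t2(\tilde\xi-\tilde\eta).$$

The eigenvalues of $m$ are the numbers $\lambda+\frac t2(\gamma\mu/\lambda-\lambda)$, where $\lambda$ runs over the eigenvalues of $v$. The square of such a number is at least $(1-t)\lambda^2+t\gamma\mu$. Since $t\le1$,

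$$\lambda_{\min}(m)^2\ \ge\ (1-t)(1-\beta)\mu+t\gamma\mu\ =\ (1-\beta)\mu_t+t\beta\gamma\mu.$$

By orthogonality, $\|\tilde\xi-\tilde\eta\|=\|h\|$. Using (11) and $t\le2\delta/r=4\beta\gamma/(rD)$, we obtain

$$\|d\|^2\ \le\ \tfrac14t^2r\mu D\ \le\ t\beta\gamma\mu.$$

Proposition 3.3 gives $(gz_t,g^{-1}w_t)\in M((1-\beta)\mu_t)$. By Corollary 3.2 i), $(z_t,w_t)$ belongs to the same set. In view of (10), it belongs to $N_{-\infty}(\beta)$. ■

**Theorem 4.2** *Let $V$ be a JB-algebra of finite rank $r$, let $\beta,\gamma\in(0,1)$, and let $\varepsilon>0$. Start the algorithm at $(z^{(0)},w^{(0)})\in\mathrm{int}(\mathcal F)\cap N_{-\infty}(\beta)$, with gap $\mu_0$. Then all iterates lie in $\mathrm{int}(\mathcal F)\cap N_{-\infty}(\beta)$, and $\mu(z^{(k)},w^{(k)})\le\varepsilon$ for*

$$k\ \ge\ \max\Big\{1,\frac r{2\delta}\Big\}\,\frac{\log(\mu_0/\varepsilon)}{1-\gamma}. \tag{12}$$

*If $\sqrt{\beta(1-\beta)}\le1-\gamma$, or if $r\ge2$, the same conclusion holds for every $k$ satisfying (5). If $r\ge4$, the right-hand side of (12) is half that of (5).*

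**Proof.** The linear constraints are preserved because $\xi\in X$ and $\eta\in X^\perp$. By Proposition 4.1, $\bar t\ge\tau$ at every iteration, and so

$$\mu(z^{(k)},w^{(k)})\le(1-(1-\gamma)\tau)^k\mu_0\le\mu_0\exp(-(1-\gamma)\tau k).$$

This proves the first assertion.

To obtain (5) we may assume $\mu_0>\varepsilon$. It then suffices to check that $\delta\le r$, since this gives $\tau\ge\delta/r$. The inequality of arithmetic and geometric means, applied to the first expression for $D$ in (4), gives

$$D\ge2\gamma(1-\gamma)\sqrt{\frac{\beta}{1-\beta}},\qquad\text{that is,}\qquad\delta\le\frac{\sqrt{\beta(1-\beta)}}{1-\gamma}.$$

Thus $\delta\le1\le r$ when $\sqrt{\beta(1-\beta)}\le1-\gamma$. For arbitrary $\beta,\gamma\in(0,1)$ we have

$$D-\beta=\frac{(\gamma-1+\beta)^2}{1-\beta}\ge0,$$

so $\delta\le2\gamma<2$. This settles the case $r\ge2$, and shows that $r/(2\delta)>1$ for $r\ge4$. ■

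**Remark:** The proof applies to any step in $[\tau,1]$ that stays in the neighborhood, including the fixed step $\tau$.

For completeness, we check that the largest admissible step exists. For admissible $t\in[0,1]$, Proposition 3.1 gives

$$w_t\succeq(1-\beta)\mu_tz_t^{-1}\succeq\frac{(1-\beta)\gamma\mu}{\|z_t\|}\,e,$$

and the same holds with $z_t$ and $w_t$ interchanged. Hence a limit of admissible values of $t$ yields a pair in $\Omega\times\Omega$. The inequality $w_t\succeq(1-\beta)\mu_tz_t^{-1}$ passes to the limit, since $z^{-1}=P(z)^{-1}z$ is continuous on $\Omega$. The admissible values therefore form a compact set.

We also recover the optimality criterion [4, Theorem 4.6]. As in [4], it follows from the convergence of the algorithm by weak compactness.

**Theorem 4.3** *Let $V$ be a JB-algebra of finite rank, and assume (3). Then the optimal sets of (1) and (2) are nonempty, bounded, closed and convex. A pair $(z,w)\in\mathcal F$ consists of optimal solutions if and only if $\langle z,w\rangle=0$.*

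**Proof.** On $\mathcal F$ we have $\langle z-b,w-a\rangle=0$, so

$$0\le\langle z,w\rangle=\langle a,z\rangle+\langle b,w\rangle-\langle a,b\rangle. \tag{13}$$

Hence the sets $\mathcal F_\varepsilon=\{(z,w)\in\mathcal F:\langle z,w\rangle\le\varepsilon\}$, $\varepsilon\ge0$, are closed and convex. Fix $(z',w')\in\mathrm{int}(\mathcal F)$. This pair lies in $N_{-\infty}(\beta)$ for $\beta$ close to $1$, so Theorem 4.2 shows that $\mathcal F_\varepsilon\ne\emptyset$ for $\varepsilon>0$.

For $z\in\bar\Omega$, self-duality gives $\langle z,w'\rangle\ge\lambda_{\min}(w')\,\mathrm{tr}(z)\ge\lambda_{\min}(w')\|z\|$. Together with $\langle z-z',w-w'\rangle=0$, this yields

$$\lambda_{\min}(w')\|z\|+\lambda_{\min}(z')\|w\|\le\langle z,w'\rangle+\langle z',w\rangle\le\varepsilon+\langle z',w'\rangle$$

on $\mathcal F_\varepsilon$. The nested sets $\mathcal F_\varepsilon$, $\varepsilon>0$, are therefore weakly compact, and their intersection $\mathcal F_0$ is nonempty. By (13), $\mathcal F_0$ is the set of minimizers of $\langle a,z\rangle+\langle b,w\rangle$ on $\mathcal F$, which is the product of the two optimal sets. ■

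## 5 Example

We show that the step size $2\delta/r$ of Proposition 4.1 is asymptotically exact for fixed $\beta$ and $\gamma$, already in linear programming.

Let $V=\mathbf R^r$, $r\ge2$, with coordinatewise multiplication, and take $z=w=a=b=v$, where

$$v_1=\dots=v_{r-1}=\sqrt{1-\beta},\qquad v_r=\sqrt{1+(r-1)\beta}.$$

Then $\mu=1$, the scaling is the identity, and $(z,w)\in N_{-\infty}(\beta)$. Let $h=\gamma v^{-1}-v$, and let $e_1$ be the first coordinate vector. The vectors

$$\xi=\tfrac12(h+\|h\|e_1),\qquad\eta=\tfrac12(h-\|h\|e_1)$$

are orthogonal, so they form the Nesterov-Todd direction for $X=\mathbf R\xi$. The first coordinates of the new pair satisfy

$$(z_t)_1(w_t)_1-(1-\beta)\mu_t=t\beta\gamma-\frac{t^2}4\sum_{i=2}^rh_i^2.$$

By Proposition 3.1, this quantity is nonnegative for every admissible $t$. Now $h_i^2=D-\beta$ for $i<r$, and $h_r^2\ge v_r^2-2\gamma\ge(r-2)\beta-1$. The sum is therefore at least $(r-2)D-1$. For all large $r$ we obtain

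$$\frac{2\delta}{r}\ \le\ \bar t\ \le\ \frac{2\delta}{r-2-1/D}.$$

The example concerns a single iteration. It gives no lower bound of order $r\log(\mu_0/\varepsilon)$ for the number of iterations.

## 6 Concluding Remarks

We have derived the complexity theorem of [4] from the spectral theorem and the basic properties of the quadratic representation. Once these are recorded, the argument does not distinguish between types of simple summands, or between finite and infinite dimension.

The Nesterov-Todd scaling matters in one respect. It makes the midpoint $m$ of the new scaled pair a function of $v$ alone, so its eigenvalues are explicit. The subspace $X$ affects only the half-difference $d$, whose norm is fixed by orthogonality. Other scalings need not have this property, and we make no claim about the corresponding directions.
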